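# The Price of Non-Convex Critics in Misspecified Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory policy gradient methods are valued for their robustness. With a linear critic, misspecification costs only the *transfer error*, which is the error of the least-squares critic on the states of one comparator policy. Li, Wang, Cheng and Yang (2023) state the same guarantee for non-linear classes of eluder dimension $d$, under a curvature condition on the squared loss with a constant $C$ and a slack $\epsilon_0$. We show that this robustness does not survive non-convexity, and we determine what is lost. For classes of log covering number $\widetilde O(L)$, every algorithm with a sub-exponential number $n$ of samples can be forced to have suboptimality

$$\Omega\Big(\tfrac1{1-\gamma}\min\big\{1,\ \sqrt{d\epsilon_0}+C\sqrt{dL/n}\big\}\Big),$$

although the transfer error is negligible for every policy, bonus and policy cover that it forms. The instances have two actions, and the class is computed by a ReLU network of polynomial size. An upper bound shows that the error floor $\sqrt{d\epsilon_0}/(1-\gamma)$ is tight up to an absolute constant, and that the factor $C^2$ in the sample complexity is tight up to logarithms.

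## 1 Introduction

A principal theoretical reason to prefer policy optimization to value iteration is its tolerance of a wrong model. Consider the population least-squares fit to the $Q$-function of the current policy, and let $\epsilon_{\rm bias}$ bound its mean squared error on the states of a comparator. With linear critics, PC-PG (Agarwal et al., 2020) and COPOE (Zanette et al., 2021) use polynomially many samples and compete with that comparator up to

$$\varepsilon+O\Big(\frac{\sqrt{|\mathcal A|\epsilon_{\rm bias}}}{1-\gamma}\Big).\tag{1}$$

The critic may be arbitrarily wrong on other states, and the dimension does not appear in (1).

ENIAC (Feng et al., 2021) and LPO (Li et al., 2023) carry this approach to classes of bounded eluder dimension. Both assume that a function of excess loss $x$ lies within squared distance $Cx+\epsilon_0$ of the least-squares fit. Convex classes satisfy this with $C=1$ and $\epsilon_0=0$, and every bounded class satisfies it with some $\epsilon_0$. The misspecified bound stated for LPO has the form (1) and does not contain $\epsilon_0$. Such a bound would mean that non-convex critics are as robust as linear ones.

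We ask whether any algorithm can achieve this. The answer is no, and both parameters of the curvature condition have an unavoidable cost.

**Our Contribution**

- We prove a lower bound for all algorithms (Theorem 4.3). The slack forces an error of order $\sqrt{d\epsilon_0}/(1-\gamma)$. Already at $\epsilon_0=1/d$, a constant fraction of the largest possible value can be lost, with exponentially small transfer error and exponentially many samples. At $\epsilon_0=0$, accuracy $\varepsilon$ requires $\Omega\big(C^2dL/((1-\gamma)^2\varepsilon^2)\big)$ samples.
- We show that a standard optimistic actor-critic method with a suitable confidence radius attains this floor and this dependence on $C$ (Theorem 4.5).
- We show that least-squares accuracy is insufficient even when it holds uniformly (Theorem 4.8). Learning can be exponentially hard although the least-squares critic of every policy, under every fully supported distribution, has sup-norm error $O(d^{-1/2})$.

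**Related Work.** Transfer error was introduced by Agarwal et al. (2021). The curvature condition is Assumption C.2 of Feng et al. (2021), a form of the Bernstein condition (Bartlett and Mendelson, 2006). We know of no earlier lower bound in reinforcement learning that involves its parameters. In regression, non-convexity is known to slow the rate polynomially (Lee et al., 1998). Here its cost can be exponential.

Liu et al. (2023), Zhao et al. (2023) and Tan et al. (2025) obtain better sample or switching bounds under closedness or completeness assumptions. Li and Yang (2023) allow misspecification that is small on average under every policy. These results do not address a guarantee that depends only on the transfer error to one comparator.

The closest lower bounds are those of Du et al. (2020), Van Roy and Dong (2019) and Lattimore et al. (2020). They use nearly orthogonal features to amplify a sup-norm approximation error by about $\sqrt d$, and we borrow the idea of pairing a large spike with a small random background. Their hypothesis is that *some* linear function is accurate, which is consistent with (1). In our instances the least-squares fit itself is almost exact on the comparator's states, and the amplified quantity is the slack. Amortila et al. (2024) study the opposite situation, in which least squares selects a function that transfers badly.

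We also use a combination lock whose hidden states are random subsets of a large observation space. This is a known device (Sekhari et al., 2021; see also Foster et al., 2022).

**Notations.** We write $[m]=\{1,\dots,m\}$ and $H=1/(1-\gamma)$. Logarithms are natural. For a distribution $\rho$ and a sequence $\mathcal Z$, let $\|f\|_\rho^2=\mathbb E_\rho f^2$ and $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. We set $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The sup-norm covering number of $\mathcal F$ at radius $\alpha$ is $\mathcal N(\mathcal F,\alpha)$.

## 2 Preliminaries

**Markov Decision Process.** We consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with start state $s_0$, finitely many actions $|\mathcal A|\ge2$, and deterministic rewards in $[0,1]$. Both $P$ and $r$ are unknown. A stationary policy $\pi$ has value functions $V^\pi,Q^\pi$ and normalized discounted occupancy measure $d^\pi$ from $s_0$. A mixture of policies draws one component at the start of each trajectory. For a bonus $b:\mathcal S\times\mathcal A\to[0,3H]$, the value functions under the reward $r+b$ are $V_b^\pi$ and $Q_b^\pi$.

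**Critic Problems.** Let $\mathcal F$ be a class of functions $\mathcal S\times\mathcal A\to[-W,W]$. A *critic problem* is a triple $(\pi,b,\rho)$, where $\rho$ is a distribution on $\mathcal S\times\mathcal A$. Its *target* is $q=Q_b^\pi-b$. A *least-squares critic* is a minimizer of $\|f-q\|_\rho$ over $f\in\mathcal F$.

**Learners.** An *$(n,T)$-learner* is any randomized procedure that knows $\mathcal F$ and takes at most $n$ steps in the MDP. It starts at $s_0$ and may reset to $s_0$ before any step. It then outputs a set $\Pi$ of at most $T$ stationary policies, a set $\mathcal B$ of at most $T$ bonuses, and a mixture $\widehat\pi$ of policies in $\Pi$. The *critic problems of the run* are all triples with

$$\pi\in\Pi,\qquad b\in\mathcal B,\qquad\rho\in\operatorname{conv}\{d^{\pi'}:\pi'\in\Pi\}.$$

For PC-PG, COPOE, ENIAC and LPO, take $\Pi$ and $\mathcal B$ to contain all iterates and all bonuses. Every policy cover they use is then among these distributions $\rho$. We place no restriction on how a learner explores or on the form of its policies and bonuses.

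## 3 Construction

We describe the hard instances in terms of integers $\ell,L$ and positive numbers $\zeta,\Delta,\tau$. Their values are fixed in Appendix A.1.

### 3.1 Overview of the Construction

The MDP is a combination lock with $2\ell$ stages. Its last stage pays an extra $\Delta$ per step for as long as the agent acts correctly. Each stage is a large hidden set of states, and the correct action varies within the set. A policy that does not know the set is correct about half of the time. Its $Q$-function therefore has a predictable form, in which the value of the correct action halves with each stage of distance from the end.

On the first $\ell$ stages a constant fits this $Q$-function up to an exponentially small error. On the last $\ell$ stages the critic needs a spike of height $O(\Delta)$ on sets specified by a secret $\theta$. Spikes on exponentially many rare sets would ordinarily give a huge eluder dimension. We therefore surround each spike by its own pattern of values $\pm\zeta$, which we call a *watermark*. This brings the eluder dimension down to $O(\Delta^2/\zeta^2+L)$.

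All watermarks have nearly the same loss. A tilt of size $\tau$ in the transitions makes the true one the unique minimizer, so the population critic has the correct spike. Finding that minimizer from data takes about $L/\tau^2$ samples.

### 3.2 The Function Class

Let $\mathcal A=\{0,1\}$, $\Theta=\{0,1\}^L$ and $Y=\{0,1\}^{5L}$. The state space is the disjoint union of the following *blocks*:

- the start block $S_0=\{s_0\}$;
- the *corridor* layers $S_h=\{h\}\times Y$ for $h\in[\ell]$;
- the *hall* $X=Y\times\{-1,+1\}$, whose states we write as $(y,\sigma)$.

A *codebook* assigns to each $(\theta,y)\in\Theta\times Y$ a label. The label is either a sign $\pm1$ or a pair $(i,a)$ with $\ell<i\le2\ell$ and $a\in\mathcal A$. Let $Y_\theta^{i,a}$ be the set of $y$ with label $(i,a)$ under $\theta$, and let $Y_\theta$ be the union of these sets. Let $w_\theta(y)$ equal the label when it is a sign, and $0$ on $Y_\theta$.

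For $i\in[2\ell]$, put $i^+=\min\{i+1,2\ell\}$ and $\kappa_i=(\gamma/2)^{2\ell-i}\Delta/(1-\gamma/2)$. Then $\kappa_i\le2\Delta$ and

$$\kappa_i=\Delta\mathbf 1\{i=2\ell\}+\tfrac\gamma2\kappa_{i^+}.\tag{2}$$

On the hall define

$$g_\theta((y,\sigma),a)=\begin{cases}\zeta w_\theta(y)&\text{if }y\notin Y_\theta,\\ \Delta\mathbf 1\{i=2\ell\}+\gamma\kappa_{i^+}\mathbf 1\{a=a'\}&\text{if }y\in Y_\theta^{i,a'}.\end{cases}$$

Let $W=10H^2$. The class $\mathcal F$ consists of the functions that equal a constant $v_h$ on each $S_h\times\mathcal A$ and equal $v_X+g_\theta$ on $X\times\mathcal A$. Here $\theta\in\Theta$, and the $\ell+2$ constants range over $[-(W-1),W-1]$.

### 3.3 The MDPs

An instance is given by a secret $\theta$ and by a partition of each corridor layer $S_h$ into sets $G_{h,0},G_{h,1},O_h$ of relative sizes $\frac14,\frac14,\frac12$. For $i>\ell$, put $G_{i,a}=Y_\theta^{i,a}\times\{-1,+1\}$. We call the sets $G_{i,a}$ *cells*, and we say that action $a$ is *correct* on $G_{i,a}$.

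Let $\nu_{i,a}$ be uniform on $G_{i,a}$, and let $\nu_i=(\nu_{i,0}+\nu_{i,1})/2$. On the hall define

$$\bar\mu_\theta(y,\sigma)=\frac{1+\tau\sigma w_\theta(y)}{2|Y|},$$

and let $\mu$ be $\bar\mu_\theta$ conditioned on $y\notin Y_\theta$. Let $\mu_i$ be uniform on $O_i$ for $i\le\ell$, and let $\mu_i=\mu$ for $i>\ell$.

**Transitions.** Both actions at $s_0$ lead to $\nu_1$. The correct action on $G_{i,a}$ leads to $\nu_{i^+}$. Every other state-action pair in a corridor layer $S_h$ leads to $\mu_{h+1}$, and every other pair in the hall leads to $\mu$.

**Rewards.** The reward is zero outside the hall. In the hall it is $\frac12+\Delta\mathbf 1\{i=2\ell\}$ on $G_{i,a}$, and $\frac12+\frac\sigma4$ outside the cells.

The comparator $\pi^*$ plays the correct action on every cell, and action $0$ elsewhere.

## 4 Theoretical Guarantees

We first recall the complexity measure and the hypotheses used by LPO. All proofs are in the appendix.

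**Definition 4.1 (Eluder dimension; Russo and Van Roy, 2013).** A point $z$ is $\alpha$-independent of a sequence $\mathcal Z$ if some $f,f'\in\mathcal F$ satisfy $\|f-f'\|_{\mathcal Z}\le\alpha$ and $|f(z)-f'(z)|>\alpha$. The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence in which, for one $\alpha'\ge\alpha$, each point is $\alpha'$-independent of the earlier points.

**Definition 4.2 (Regular critic problem).** Fix a comparator $\widetilde\pi$. A critic problem $(\pi,b,\rho)$ with target $q$ is *$(\epsilon_{\rm bias},C,\epsilon_0)$-regular* if it has a least-squares critic $\tilde f$ such that

$$\mathbb E_{s\sim d^{\widetilde\pi},\,a\sim{\rm Unif}(\mathcal A)}\big(\tilde f(s,a)-q(s,a)\big)^2\le\epsilon_{\rm bias},\tag{3}$$

$$\|f-\tilde f\|_\rho^2\le C\big(\|f-q\|_\rho^2-\|\tilde f-q\|_\rho^2\big)+\epsilon_0\quad\text{for all }f\in\mathcal F.\tag{4}$$

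Conditions (3) and (4), imposed on the problems that the algorithm solves, are the two misspecification assumptions in Appendix B of Li et al. (2023).

**Theorem 4.3 (Main Result: Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $C\ge1$, $\epsilon_0\ge0$ and $\gamma\in(0,1)$, and let $d,L,n,T$ be positive integers with

$$L\le cd,\qquad\max\{n,d,H\}\le T\le\exp(c\min\{L,H\}).$$

Then there are a state space with $\log|\mathcal S|=O(L)$, two actions, and a class $\mathcal F$ bounded by $W=10H^2$, such that

$$\dim_E(\mathcal F,\alpha)\le d,\qquad\log\mathcal N(\mathcal F,\alpha)\le L\log(2+2W/\alpha)\qquad\text{for all }\alpha>0.$$

For every $(n,T)$-learner there is an MDP, with an optimal policy $\pi^*$, on which both of the following hold with probability at least $1-1/T$.

1. Every critic problem of the run has a unique least-squares critic and is $(T^{-10},C,\epsilon_0)$-regular for the comparator $\pi^*$.
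2. The returned policy satisfies
$$V^{\pi^*}(s_0)-V^{\widehat\pi}(s_0)\ge cH\min\Big\{1,\ \sqrt{d\epsilon_0}+C\sqrt{dL/n}\Big\}.$$

**Remark 4.4.** The class is computed by one ReLU network of size ${\rm poly}(d)$, whose weights are frozen except for $L$ binary ones and at most $L$ real ones (Lemma A.1). The proof also gives (3) in a stronger form. The error is at most $T^{-5}$ for both actions at every state that $\pi^*$ can visit.

The next theorem shows that the dependence on $\epsilon_0$ and $C$ is correct. Its algorithm combines the width function of ENIAC with the half-bonus critic of COPOE, as LPO does. Our addition is the accounting of $C$ and $\epsilon_0$.

**Theorem 4.5 (Upper Bound).** Let $\mathcal F$ be bounded by $W\ge H^2$. Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $d\ge\max\{1,\dim_E(\mathcal F,\varepsilon/(16H))\}$. Given $C\ge 1$ and $\epsilon_0\ge 0$, the algorithm of Appendix D uses

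$$O\big(C^2d^2\bar L^2H^6W^6\log|\mathcal A|/\varepsilon^6\big)$$

rollouts of expected length $O(H)$, where $\bar L$ is the log covering number specified there. For every MDP and comparator $\widetilde\pi$, the following holds with probability at least $1-\delta$. If the critic problems that the algorithm solves are $(\epsilon_{\rm bias},C,\epsilon_0)$-regular, then

$$V^{\widetilde\pi}(s_0)-V^{\widehat\pi}(s_0)\le\varepsilon+H\sqrt{2|\mathcal A|\epsilon_{\rm bias}}+16H\sqrt{d\epsilon_0}.$$

To compare the two theorems, say that a learner *guarantees error $g$* if the following holds for every MDP and comparator with probability at least $1/2$: either some critic problem of the run is not regular, or the suboptimality is at most $g$.

**Corollary 4.6.** Suppose that an $(n,T)$-learner guarantees error $g$ for the class of Theorem 4.3, with $\epsilon_{\rm bias}=T^{-10}$.

1. We have $g\ge cH\min\{1,\sqrt{d\epsilon_0}\}$.
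2. If $g<cH$, then $n\ge c^2C^2dLH^2/g^2$.
3. Let $d$ be large, $H=L=\lfloor cd\rfloor$, $C=1$, $\epsilon_0=1/d$ and $n=T=\lfloor e^{cL}\rfloor$. Then $g\ge cH$, although $n=e^{\Omega(d)}$ and $\epsilon_{\rm bias}=e^{-\Omega(d)}$.

*Proof.* The event of Theorem 4.3 has probability greater than $1/2$, so it meets the event in the guarantee. ∎

**Remark 4.7.** The regret decomposition lemma of Li et al. (2023) has no term in $\epsilon_0$. The slack is dropped when (4) is applied in the proof of their lemma on concentration of the width function. Part 3 shows that no polynomial-sample algorithm has such a bound for general $\epsilon_0$. This does not concern their main theorem, which assumes closedness and hence has $\epsilon_0=0$.

Theorem 4.3 concerns the critic problems of the run, as do the upper bounds to which it applies. It makes no claim about policies that know the secret. The last result treats all policies at once. In exchange, it has no bonuses and its error is only polynomially small.

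**Theorem 4.8 (Uniformly Accurate Critics).** There is an absolute constant $c>0$ with the following property. For all integers $d,\ell$ with $2\le\ell\le\min\{cd,H/2\}$, there are a family of deterministic two-action MDPs and a finite class $\mathcal F$, with $\log|\mathcal F|\le d$ and eluder dimension at most $d$ at every scale, such that:

1. In each MDP, for every policy $\pi$ and every fully supported $\rho$, every minimizer $\tilde f$ of $\|f-Q^\pi\|_\rho$ over $\mathcal F$ satisfies $\|\tilde f-Q^\pi\|_\infty\le1/(c\sqrt d)$.
2. Every learner with fewer than $2^{\ell-2}$ steps has, on some MDP of the family, suboptimality at least $1/4$ with probability at least $3/4$.

For $H=2\ell=d^{1/4}$, this accuracy would make the second term of (1) of order $d^{-1/4}$, while the suboptimality stays at least $1/4$.

## 5 Conclusion

Bounded eluder dimension does not give non-linear critics the robustness of linear ones. Under the hypotheses of LPO, the slack costs $\Theta(\sqrt{d\epsilon_0}/(1-\gamma))$ when $d\epsilon_0\le1$, and the curvature constant enters the sample complexity quadratically.

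Our upper and lower bounds on the number of samples do not match in $d$, $L$, $H$ or $\varepsilon$. The hard classes are also built for the purpose, and we have not determined whether generalized linear critics suffer the same loss.

## References

- A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.
- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
- P. Bartlett, S. Mendelson. Empirical minimization. Probability Theory and Related Fields, 2006.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
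- F. Feng, W. Yin, A. Agarwal, L. Yang. Provably correct optimization and exploration with non-linear policies. arXiv:2103.11559, 2021.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- W. S. Lee, P. Bartlett, R. Williamson. The importance of convexity in learning with squared loss. IEEE Transactions on Information Theory, 1998.
- Y. Li, Y. Wang, Y. Cheng, L. Yang. Low-switching policy gradient with exploration via online sensitivity sampling. arXiv:2306.09554, 2023.
- Y. Li, L. Yang. On the model-misspecification in reinforcement learning. arXiv:2306.10694, 2023.
- Q. Liu, G. Weisz, A. György, C. Jin, C. Szepesvári. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. arXiv:2305.11032, 2023.
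- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- K. Tan, W. Fan, Y. Wei. Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710, 2025.
- B. Van Roy, S. Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv:1911.07910, 2019.
- A. Zanette, C.-A. Cheng, A. Agarwal. Cautiously optimistic policy optimization and exploration with linear function approximation. COLT, 2021.
- H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023.

## Appendix A: Main Analysis

### A.1 Proof Setup

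Let $c_0\ge1$ be the absolute constant of Lemma B.1. Set

$$\xi=T^{-8},\qquad\ell=\lceil20\log T\rceil,\qquad\Gamma=\sqrt{\frac d{36c_0}},\qquad\tau=\min\Big\{1,\sqrt{\frac L{4n}}\Big\},$$

$$\zeta=\min\Big\{\frac1{4\Gamma},\ \max\Big\{\sqrt{\frac{\epsilon_0}3},\frac{C\tau}{12}\Big\}\Big\},\qquad\Delta=\Gamma\zeta.$$

Let $\beta$ be the power of two in $(\xi/(8\ell),\xi/(4\ell)]$.

The hypotheses give $T\ge d\ge1/c$ and $\min\{L,H\}\ge c^{-1}\log T$. For small enough $c$, the numbers $T$ and $d$ therefore exceed any given absolute constant, and

$$2^L\ge T^{100},\quad\ell+2\le L,\quad(2/3)^\ell\le\xi,\quad\gamma^{2\ell}\ge\tfrac12,\quad\Gamma\ge3,\quad\tau\ge\tfrac1T,\quad\tfrac1T\le\zeta\le\Delta\le\tfrac14.$$

We use these facts without further comment. The definition of $\zeta$ gives

$$3\zeta^2\le\frac{C\zeta\tau}4+\epsilon_0,\qquad\Delta\ge4c\min\Big\{1,\sqrt{d\epsilon_0}+C\sqrt{dL/n}\Big\}.\tag{5}$$

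For the second inequality, note that $\tau=1$ implies $\Delta=1/4$, and that $c$ is small in terms of $c_0$.

Let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform distribution on $Y$. We fix a codebook given by the following lemma, which is proved in Appendix B.

**Lemma A.1 (Codebook).** There is a codebook with these properties.

1. Let $(\chi_\theta)_{\theta\in\Theta}$ be the family $(w_\theta)_\theta$ or one of the $2\ell$ families $(\mathbf 1_{Y_\theta^{i,a}}-\beta)_\theta$. Then $|\langle\chi_\theta,1\rangle|\le2^{-L}$ and $|\langle\chi_\theta,\chi_{\theta'}\rangle|\le2^{-L}$ for all $\theta\ne\theta'$.
2. The class $\mathcal F$ has eluder dimension at most $d$ at every scale.
3. The class $\mathcal F$ is computed by a ReLU network as described in Remark 4.4.

By part 1, each $Y_\theta^{i,a}$ has density in $[\beta/2,2\beta]$. Hence $Y_\theta$ has density at most $\xi$, and

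$${\rm TV}(\mu,\bar\mu_\theta)\le\xi,\qquad|\mathbb E_\mu\sigma|\le2^{-L}/(1-\xi)\le\xi.\tag{6}$$

**Definition A.2 (Balanced output).** Fix an instance. A function $\varphi:\mathcal S\to[0,1]$ is *balanced* if its mean under each of the distributions $\nu_{i,a}$ and $\mu_i$ is within $2\xi$ of its average over the block supporting that distribution. The *test functions* of an output $(\Pi,\mathcal B)$ are the at most $2T^2$ functions

$$s\mapsto\pi(1|s),\qquad s\mapsto b(s,\pi)/(3H)\qquad(\pi\in\Pi,\ b\in\mathcal B).$$

The output is balanced if all its test functions are balanced.

**Lemma A.3 (Outputs are balanced).** For every $(n,T)$-learner there is an instance on which its output is balanced with probability at least $1-1/T$.

This lemma is proved in Appendix C.

### A.2 Proof Sketch

Once the output is balanced, the argument is deterministic.

- Lemma A.4 computes the target of every critic problem of the run.
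- Lemma A.5 shows that least squares selects the true secret, and verifies (3) and (4).
- Lemma A.6 shows that the returned policy almost never opens the lock.

### A.3 Analysis of the Hard Instance

Fix an instance with secret $\theta$, and a balanced output. For $\pi\in\Pi$, let $p_i$ be the probability that $\pi$ plays the correct action at a state drawn from $\nu_i$. Then

$$p_i=\tfrac12\big(\mathbb E_{\nu_{i,1}}\pi(1|\cdot)+1-\mathbb E_{\nu_{i,0}}\pi(1|\cdot)\big),\qquad\text{so}\qquad|p_i-\tfrac12|\le2\xi.\tag{7}$$

A trajectory *passes the corridor* if it plays the correct action in all $\ell$ corridor layers. Under $\pi$ this has probability $\prod_{h\le\ell}p_h\le(2/3)^\ell\le\xi$. Given that it does not pass, each of its states from time $\ell+1$ on has law $\mu$.

**Lemma A.4 (Form of the target).** The target $q$ of any critic problem of the run takes values in $[0,4H^2]$ and has these properties.

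1. On each $S_h\times\mathcal A$ with $0\le h\le\ell$, it varies by at most $43H\xi$.
2. On the hall, $q=v^\circ+\psi$ for a constant $v^\circ\in[0,4H^2]$. Here $\psi=\sigma/4$ when $y\notin Y_\theta$, and $|\psi-g_\theta|\le42H\xi$ when $y\in Y_\theta$.

*Proof.* Write $V=V_b^\pi$. Since $0\le r+b\le4H$, both $V$ and $q=r+\gamma PV$ lie in $[0,4H^2]$. Let $D_i=\mathbb E_{\nu_i}V-\mathbb E_{\mu_i}V$. The Bellman equation gives

$$\mathbb E_{\nu_i}V=\mathbb E_{\nu_i}(r+b)(s,\pi)+\gamma\mathbb E_{\mu_{i^+}}V+\gamma p_iD_{i^+},\qquad\mathbb E_{\mu_i}V=\mathbb E_{\mu_i}(r+b)(s,\pi)+\gamma\mathbb E_{\mu_{i^+}}V.$$

The two mean bonuses differ by at most $12H\xi$, because the output is balanced. By (6), the two mean rewards differ by $\Delta\mathbf 1\{i=2\ell\}$ up to an error $\xi$. Thus

$$\big|D_i-\Delta\mathbf 1\{i=2\ell\}-\gamma p_iD_{i^+}\big|\le13H\xi.$$

Subtract (2), and use (7) and $\kappa_{i^+}\le\frac12$. This yields

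$$|D_i-\kappa_i|\le\tfrac23|D_{i^+}-\kappa_{i^+}|+14H\xi.$$

Taking the maximum over $i$ gives $\max_i|D_i-\kappa_i|\le42H\xi$.

The target is constant on $S_0\times\mathcal A$. On a corridor layer $S_h$ it takes two values, which differ by $\gamma|D_{h+1}|$. Since $\kappa_{h+1}\le2^{-\ell}\le\xi$, part 1 follows.

On the hall, put $v^\circ=\frac12+\gamma\mathbb E_\mu V$. Outside the cells, $q=v^\circ+\sigma/4$. On $G_{i,a'}$,

$$q(s,a)=v^\circ+\Delta\mathbf 1\{i=2\ell\}+\gamma D_{i^+}\mathbf 1\{a=a'\}.$$

Comparing with the definition of $g_\theta$ proves part 2. ∎

**Lemma A.5 (The least-squares critic).** Every critic problem of the run has a unique least-squares critic $\tilde f$. It satisfies (4), and $|\tilde f-q|\le T^{-5}$ for both actions at $s_0$ and at every state of every cell.

*Proof.* Every block has positive mass under $\rho$, and $\mathcal F$ is a product over the blocks. We may therefore work on each block under the conditional distribution, and then average (4) over the blocks.

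On $S_h$ the unique best constant is the conditional mean of $q$. By Lemma A.4 it is feasible and lies within $43H\xi$ of $q$ on the whole block. For any other constant, the excess loss equals the squared distance to it.

Now let $\rho_X$ be $\rho$ conditioned on the hall. Every policy gives the hall mass $\gamma^{\ell+1}$. By the observation after (7), the state marginal of $\rho_X$ is within total variation $\xi$ of $\mu$. By (6) it is within $2\xi$ of $\bar\mu_\theta$. So for any $\theta'$ we can couple $(s,a)\sim\rho_X$ with $(y,\sigma)\sim\bar\mu_\theta$ in such a way that, except with probability $4\xi$,

$$s=(y,\sigma)\quad\text{and}\quad y\notin Y_\theta\cup Y_{\theta'}.\tag{8}$$

Write a candidate on the hall as $v^\circ+u+g_{\theta'}$, so that $|u|\le1.4W$. Its loss is $\Lambda(\theta',u)=\|u+g_{\theta'}-\psi\|_{\rho_X}^2$. All squared integrands below lie in $[0,4W^2]$. By (8), the loss is within $16W^2\xi$ of

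$$\mathbb E_{\bar\mu_\theta}\Big(u+\zeta w_{\theta'}-\frac\sigma4\Big)^2=u^2+\zeta^2\langle w_{\theta'},w_{\theta'}\rangle+\frac1{16}+2u\zeta\langle w_{\theta'},1\rangle-\frac{u\tau}2\langle w_\theta,1\rangle-\frac{\zeta\tau}2\langle w_\theta,w_{\theta'}\rangle.$$

We have $\langle w_{\theta'},w_{\theta'}\rangle\in[1-\xi,1]$ and $20W^2\xi\le T^{-3}$. Lemma A.1 therefore gives

$$\Big|\Lambda(\theta',u)-\Big(u^2+\zeta^2+\frac1{16}-\frac{\zeta\tau}2\mathbf 1\{\theta'=\theta\}\Big)\Big|\le T^{-3}.\tag{9}$$

*Candidates with the true secret.* The best shift is $\tilde u=\mathbb E_{\rho_X}(\psi-g_\theta)$. We have $|\psi-g_\theta|\le\frac12$ and $|\mathbb E_{\bar\mu_\theta}(\sigma/4-\zeta w_\theta)|\le\xi$, so (8) gives $|\tilde u|\le5\xi$. This shift is feasible, and

$$\Lambda(\theta,u)-\Lambda(\theta,\tilde u)=(u-\tilde u)^2.$$

For these candidates the excess loss again equals the squared distance.

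*Candidates with another secret.* Let $\theta'\ne\theta$. We use (9), the inequality $\Lambda(\theta,\tilde u)\le\Lambda(\theta,0)$, and the bound $|u^2-(u-\tilde u)^2|\le T^{-3}$. They give

$$\Lambda(\theta',u)-\Lambda(\theta,\tilde u)\ge(u-\tilde u)^2+\frac{\zeta\tau}2-3T^{-3}\ge(u-\tilde u)^2+\frac{\zeta\tau}4.$$

Thus $v^\circ+\tilde u+g_\theta$ is the unique minimizer on the hall. The coupling (8) and Lemma A.1 also give

$$\|u-\tilde u+g_{\theta'}-g_\theta\|_{\rho_X}^2\le(u-\tilde u)^2+2\zeta^2+T^{-3}\le(u-\tilde u)^2+3\zeta^2.$$

These two displays, together with (5) and $C\ge1$, prove (4) on the hall.

Finally, the error on the cells of the hall is at most $42H\xi+5\xi$. This bound and $43H\xi$ are both at most $T^{-5}$. ∎

**Lemma A.6 (Suboptimality).** The policy $\pi^*$ is optimal, and $V^{\pi^*}(s_0)-V^\pi(s_0)\ge H\Delta/4$ for every $\pi\in\Pi$.

*Proof.* By (6), for every $i$,

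$$\mathbb E_{\nu_i}V^{\pi^*}-\mathbb E_{\mu_i}V^{\pi^*}\ge H(\gamma^{2\ell}\Delta-\xi)>0.$$

Outside the cells the two actions are equivalent. Hence $\pi^*$ is greedy for its own value function, and it is optimal.

The policy $\pi^*$ enters the hall at time $\ell+1$ and the last stage at time $2\ell$. A policy $\pi\in\Pi$ passes the corridor with probability at most $\xi$. Therefore

$$V^{\pi^*}(s_0)=\gamma^{\ell+1}\frac H2+\gamma^{2\ell}H\Delta,\qquad V^\pi(s_0)\le\gamma^{\ell+1}H\Big(\frac12+\xi\Big)+\xi H.$$

The difference is at least $H(\Delta/2-2\xi)\ge H\Delta/4$. ∎

**Proof of Theorem 4.3.** Since $|g_\theta|\le3\Delta<1$, the class is bounded by $W$. Lemma A.1 bounds its eluder dimension. Discretizing the $\ell+2\le L$ constants gives $\mathcal N(\mathcal F,\alpha)\le2^L(1+W/\alpha)^L$.

Take the instance of Lemma A.3, and suppose the output is balanced. The comparator visits only $s_0$ and the cells, so Lemma A.5 gives part 1. The value of a mixture is the average of the values of its components, so Lemma A.6 and (5) give part 2. ∎

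## Appendix B: The Eluder Dimension of Watermarked Classes

We show that random variation of size $\zeta$ bounds the eluder dimension at all scales, even when arbitrary constants may be added.

**Lemma B.1 (Watermark).** There is an absolute constant $c_0\ge1$ with the following property. Let $\Theta$ and $Z$ be finite sets, with $Z$ partitioned into groups of at most four points. Let $0<\zeta\le B$, $k\ge0$ and

$$D\ge c_0\big(B^2/\zeta^2+k+\log(|\Theta||Z|)\big).$$

Let $g_\theta:Z\to[-B,B]$, for $\theta\in\Theta$, be random functions satisfying two conditions.

1. Among the restrictions of the $g_\theta$ to the groups, indexed by pairs of a $\theta$ and a group, any collection of at most $D^2$ is independent.
2. Each $\theta$ has a fixed set of at most $k$ exceptional points. At any other $z$, the value $g_\theta(z)$ lies in any given open interval of length $2\zeta$ with probability at most $0.6$.

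Then, with probability at least $3/4$, the class $\{v+g_\theta:v\in\mathbb R,\ \theta\in\Theta\}$ has eluder dimension at most $D$ at every scale.

*Proof.* Let $m$ be the largest multiple of $1000$ with $2m\le D$. For large $c_0$ we have $m\ge D/4$. Suppose the conclusion fails. Then there are $\alpha>0$, points $z_1,\dots,z_{2m}$ and differences $\Phi_i=u_i+g_{\theta_i}-g_{\theta_i'}$ such that

$$\sum_{j<i}\Phi_i(z_j)^2\le\alpha^2,\qquad|\Phi_i(z_i)|>\alpha.\tag{10}$$

In particular, the points are distinct. Call an index *early* if it is at most $m$, and *late* otherwise.

*Step 1: removing the constants.* Let $h_\theta$ be $g_\theta$ minus its average over the early points. For late $i$, the early average of $\Phi_i$ has absolute value at most $\alpha/\sqrt m$. Subtracting it from $\Phi_i$ gives $\Phi_i^\circ=h_{\theta_i}-h_{\theta_i'}$. By the triangle inequality,

$$\sum_{m<j<i}\Phi_i^\circ(z_j)^2\le4\alpha^2,\qquad|\Phi_i^\circ(z_i)|>\alpha/2.\tag{11}$$

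Hence $\theta_i\ne\theta_i'$. Since $|\Phi_i^\circ|\le4B$, we also get $\alpha<8B$.

*Step 2: the late pairs contain a large forest.* Consider the multigraph on $\Theta$ with the $m$ edges $\{\theta_i,\theta_i'\}$ for late $i$. Let $t_0$ be the number of edges in a maximal spanning forest. We claim that $t_0>m/1000$.

We use two standard facts about effective resistance (Lyons and Peres, 2016, Chapters 2 and 4). Let $x,x'$ be distinct connected vertices of a multigraph, with effective resistance $\mathcal R$ between them.

- Adding an edge $\{x,x'\}$ multiplies the number of maximal spanning forests by $1+\mathcal R$.
- Every real function $p$ on the vertices satisfies $(p(x)-p(x'))^2\le\mathcal R\sum_{\{e,e'\}}(p(e)-p(e'))^2$, where the sum is over the edges.

For late $j$, let $E_j=\sum_{i>j}\Phi_i^\circ(z_j)^2$. By (11), $\sum_jE_j\le4m\alpha^2$. So at least $m/2$ late indices have $E_j\le8\alpha^2$.

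Insert the edges in decreasing order of index. Exactly $t_0$ insertions join two components, and these leave the number of maximal spanning forests unchanged. No insertion decreases that number. Consider any other insertion $j$ with $E_j\le8\alpha^2$. The second fact, applied to $p(\theta)=h_\theta(z_j)$, shows that the resistance between its endpoints is at least $1/32$. Therefore

$$(33/32)^{m/2-t_0}\le\binom m{t_0}\le(em/t_0)^{t_0}.$$

With $x=t_0/m$, this reads $(\frac12-x)\log\frac{33}{32}\le x\log\frac ex$. For $x\le10^{-3}$ the left side exceeds $0.015$ and the right side is below $0.008$. The claim follows.

*Step 3: a configuration with many matches.* Choose $t=m/1000$ late edges that form a forest. Choose $t'=m/4$ early points from distinct groups. By (10), each chosen edge $i$ has $|\Phi_i|<\zeta/2$ at all chosen points except at most

$$4\alpha^2/\zeta^2\le256B^2/\zeta^2\le t'/10.$$

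In particular, $|u_i|\le2B+\zeta/2$. Round $u_i$ to a nearest multiple $u_i'$ of $\zeta$, so that $|u_i'|\le3B$. Say that $(i,z)$ is a *match* if

$$|u_i'+g_{\theta_i}(z)-g_{\theta_i'}(z)|<\zeta.$$

Then there are at least $0.9tt'$ matches.

*Step 4: such a configuration is unlikely.* Fix a forest of $t$ ordered pairs, the rounded shifts, and $t'$ points from distinct groups. At most $2tt'\le D^2$ values $g_\theta(z)$ are involved, so they are independent.

Root each tree and reveal parents before children. Given the parent's value, a match requires the child's value to lie in a specified open interval of length $2\zeta$. The conditional match probabilities therefore sum to at most $0.6tt'+kt\le0.7tt'$. By the Azuma–Hoeffding inequality, the probability of at least $0.9tt'$ matches is at most $e^{-0.08tt'}$.

The number of configurations is at most $|Z|^{t'}(7|\Theta|^2B/\zeta)^t$. For large $c_0$ this is at most $e^{0.04tt'}$, and the union bound is below $1/4$. ∎

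**Proof of Lemma A.1.** Identify $\Theta\times Y$ with the field of $2^{6L}$ elements. Draw a uniformly random polynomial of degree less than $d^2$ over this field. Its values are uniform and $d^2$-wise independent.

Read each value as an integer and convert it to a label by thresholds. Give each pair $(i,a)$ probability $\beta$, and each sign probability $\frac12-\ell\beta$. This is possible because $\beta$ is a power of two and $\beta\ge2^{-L}$.

Each inner product in part 1 is an average of $2^{5L}$ pairwise independent centered variables in $[-1,1]$. By Chebyshev's inequality, its absolute value exceeds $2^{-L}$ with probability at most $2^{-3L}$. There are at most $(2\ell+1)2^{2L}$ such products, so part 1 fails with probability less than $1/4$.

For part 2, apply Lemma B.1 to $Z=X\times\mathcal A$, grouped by $y$, with $B=3\Delta$, $k=0$ and $D=d/2$. An open interval of length $2\zeta$ contains at most one of $\pm\zeta$, so its probability is at most $\frac12+2\ell\beta\le0.6$. Moreover,

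$$c_0\big(9\Gamma^2+\log(4\cdot2^{6L})\big)\le d/4+5c_0L\le d/2.$$

With probability at least $3/4$, every sequence as in Definition 4.1 thus has at most $d/2$ points in the hall. It has at most one point in each other block, because differences of members of $\mathcal F$ are constant there. Its length is at most $d/2+\ell+1\le d$.

Fix a polynomial for which parts 1 and 2 hold. The label of $(\theta,y)$ is then computed by a Boolean circuit of size ${\rm poly}(d)$. Each member of $\mathcal F$ is a linear combination of $O(\ell)$ indicators of the block, the label and the action. ReLU units simulate Boolean gates, which proves part 3. The free weights are the bits of $\theta$ and the $\ell+2$ constants. ∎

## Appendix C: Balance of the Learner's Output

We prove Lemma A.3 by choosing first the corridor partitions and then the secret. Given its random seed, the learner is a deterministic function of its transcript. We extend this function arbitrarily to transcripts that cannot occur.

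**Choice of the corridor.** One step of a transcript records a reset flag, an action, one of at most five reward values, and a next state. For a fixed seed, let $\mathcal U$ contain the following functions $\mathcal S\to[0,1]$:

- the test functions of the output on every complete transcript;
- for every transcript whose last state is left blank, the function that maps a state filling the blank to the learner's next action, with value $0$ if the learner would stop or reset.

This family does not depend on the instance, and

$$|\mathcal U|\le3T^2(n+1)(20|\mathcal S|)^n\le e^{5TL}.$$

Choose the corridor partitions uniformly at random. Call a seed *good* if every member of $\mathcal U$ satisfies the conditions of Definition A.2 for all $i\le\ell$. Each of the $3\ell$ parts has at least $|Y|/4$ states. By Hoeffding's inequality for sampling without replacement, a fixed seed fails to be good with probability at most

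$$6\ell\exp\big(5TL-2\xi^22^{5L}\big)\le T^{-2}.$$

By Fubini's theorem we can fix partitions for which the seed is good with probability at least $1-T^{-2}$.

Suppose the seed is good. Whenever a state is drawn from $\nu_h$ with $h\le\ell$, the learner's next action is given by a member of $\mathcal U$ that is determined by the past. The computation in (7) shows that the learner continues with the correct action with conditional probability at most $2/3$. There are at most $n$ trajectories. So the learner passes the corridor during the interaction with probability at most $n\xi$, whatever the secret is.

**A fixed function is unbalanced for few secrets.** By Lemma A.1, the Gram matrix of each family $(\chi_\theta)$ has operator norm at most $2$. Thus every $\phi:Y\to[-1,1]$ satisfies

$$\sum_\theta\langle\phi,\chi_\theta\rangle^2\le2.\tag{12}$$

Given $\varphi:X\to[0,1]$, let $\bar\varphi$ be its average, and let $\varphi^\pm(y)=(\varphi(y,1)\pm\varphi(y,-1))/2$. For $i>\ell$,

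$$|\mathbb E_{\nu_{i,a}}\varphi-\bar\varphi|\le\frac2\beta\big|\langle\varphi^+-\bar\varphi,\ \mathbf 1_{Y_\theta^{i,a}}-\beta\rangle\big|,\qquad|\mathbb E_\mu\varphi-\bar\varphi|\le\xi+|\langle\varphi^-,w_\theta\rangle|.$$

The conditions of Definition A.2 on the hall therefore hold unless one of these $2\ell+1$ inner products exceeds $\beta\xi$ in absolute value. By (12), the number of secrets for which this happens is at most

$$2(2\ell+1)/(\beta\xi)^2\le384\ell^3T^{32}\le T^{33}.$$

Let $\mathcal E_\theta$ be the event, determined by the seed and the transcript, that some test function of the output violates a condition on the hall for the secret $\theta$. We have shown that, always,

$$\sum_\theta\mathbf 1_{\mathcal E_\theta}\le2T^{35}.\tag{13}$$

**Choice of the secret.** We introduce two auxiliary environments. Both agree with the instance up to the arrival in layer $S_\ell$, and both pay $\frac12+\frac\sigma4$ throughout the hall and zero elsewhere. In the first, every state-action pair in $S_\ell$ or in the hall leads to the uniform distribution on $X$. In the second, every such pair leads to $\bar\mu_\theta$. Let $\mathbb P_0$ and $\bar{\mathbb P}_\theta$ be the respective laws of the seed and transcript.

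The law $\mathbb P_0$ does not depend on the secret. By (13) we can fix $\theta$ with $\mathbb P_0(\mathcal E_\theta)\le2T^{35}2^{-L}$.

The density of $\bar{\mathbb P}_\theta$ with respect to $\mathbb P_0$ is a product of at most $n$ factors $1+\tau\sigma w_\theta(y)$, one for each draw of a hall state. Under $\mathbb P_0$, each factor has conditional second moment at most $1+\tau^2$. The density thus has second moment at most $e^{n\tau^2}\le2^{L/2}$. By the Cauchy–Schwarz inequality,

$$\bar{\mathbb P}_\theta(\mathcal E_\theta)\le\big(2T^{35}2^{-L/2}\big)^{1/2}\le T^{-2}.$$

Finally, couple the run on the true instance with the run under $\bar{\mathbb P}_\theta$. They agree until the learner passes the corridor or a draw from $\bar\mu_\theta$ has $y\in Y_\theta$. For a good seed, each of these events has probability at most $n\xi$. The output on the true instance is therefore balanced except with probability

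$$T^{-2}+2n\xi+T^{-2}\le1/T.\qquad∎$$

## Appendix D: Analysis of the Upper Bound

### D.1 The Algorithm

Let $c_2$, and then $c_1$, be sufficiently large absolute constants. Set

$$N=\Big\lceil\frac{c_1H^2W^2d\bar L}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{c_1H^2W^2\log|\mathcal A|}{\varepsilon^2}\Big\rceil,\qquad M=\lceil C^2N\rceil,$$

$$R=4N\epsilon_0+c_2W^2\bar L,\qquad\eta=\sqrt{\frac{\log|\mathcal A|}{2KW^2}}.$$

Here $\bar L$ is any number for which $\bar L\ge\log\big(4NK\,\mathcal N(\mathcal F,W/M)/\delta\big)$. Under the covering bound of Theorem 4.3, one can take $\bar L=\widetilde O(L)$. We assume that empirical least-squares minimizers exist.

Let $\pi^0$ be the uniform policy. For $j=1,\dots,N$, do the following.

1. Draw $z_j\sim d^{\pi^{j-1}}$. Put $\mathcal Z^j=(z_1,\dots,z_j)$ and $\rho^j=\frac1j\sum_{i=0}^{j-1}d^{\pi^i}$.
2. Define the width and the bonus by
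$$\omega^j(z)=\sup\{|f(z)-f'(z)|:f,f'\in\mathcal F,\ \|f-f'\|_{\mathcal Z^j}^2\le R\},\qquad b^j=\min\{2\omega^j,H\}.$$
Call a state $s$ *known* if $b^j(s,a)<H$ for all $a$.
3. For $k=0,\dots,K-1$, define $\pi_k$ and then fit its critic.
   - At known states, let $\pi_k(a|s)\propto\exp\big(\eta\sum_{i<k}\widehat Q_i(s,a)\big)$. At other states, $\pi_k$ plays a fixed action of bonus $H$.
   - Draw $M$ independent examples as follows. Take $z\sim\rho^j$ and $s'\sim P(\cdot|z)$, and draw $z'$ from the occupancy measure of $\pi_k$ started at $s'$. Give $z$ the label $r(z)+\gamma H(r+b^j)(z')$.
   - Let $\hat f_k$ be the empirical least-squares fit in $\mathcal F$, and put $\widehat Q_k=\hat f_k+\omega^j$.
4. Let $\pi^j$ be the uniform mixture of $\pi_0,\dots,\pi_{K-1}$.

The output $\widehat\pi$ is the uniform mixture of $\pi^1,\dots,\pi^N$.

The critic problems solved are the triples $(\pi_k,b^j,\rho^j)$. Each label lies in $[0,H^2]$, and its conditional mean is the target. Occupancy measures are sampled by stopping at a geometric time. The algorithm therefore uses $N+NKM$ rollouts of expected length $O(H)$, as claimed.

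### D.2 Concentration of Critics and Widths

We use a standard martingale bound. Let $U_i\in[0,B]$ be adapted, with conditional means $m_i$. Each of the following holds for all $j$ simultaneously with probability at least $1-\delta'$:

$$\sum_{i\le j}U_i\le2\sum_{i\le j}m_i+B\log\frac1{\delta'},\qquad\sum_{i\le j}m_i\le2\sum_{i\le j}U_i+2B\log\frac1{\delta'}.\tag{14}$$

Both follow from Ville's inequality, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**Lemma D.1 (Validity of the width).** With probability at least $1-\delta/2$, every regular problem solved in an epoch $j$ satisfies $|\hat f_k-\tilde f_k|\le\omega^j$ everywhere, where $\tilde f_k$ is the critic of Definition 4.2.

*Proof.* Condition on the past, which determines the problem and $\tilde f=\tilde f_k$. For an example $(z,y)$, consider $(f(z)-y)^2-(\tilde f(z)-y)^2$. Its mean is the excess loss of $f$, and its absolute value is at most $4W|f(z)-\tilde f(z)|$.

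Apply Bernstein's inequality on a cover of radius $W/M$. With probability at least $1-\delta/(4NK)$, the excess loss of every $f$ is at most its empirical excess loss plus

$$O\big(W\|f-\tilde f\|_{\rho^j}\sqrt{\bar L/M}+W^2\bar L/M\big).$$

The empirical excess loss of $\hat f_k$ is at most zero. Substituting into (4) and solving the quadratic inequality gives

$$\|\hat f_k-\tilde f\|_{\rho^j}^2\le2\epsilon_0+O(C^2W^2\bar L/M)\le2\epsilon_0+O(W^2\bar L/N).$$

Next apply the first bound of (14) to $(f-f')(z_i)^2$ for all pairs in the cover. Passing from a pair in $\mathcal F$ to the cover changes each term by at most $8W^2/M$, and $M\ge N$. So with probability at least $1-\delta/4$, for all $j\le N$ and all $f,f'\in\mathcal F$,

$$\|f-f'\|_{\mathcal Z^j}^2\le2j\|f-f'\|_{\rho^j}^2+O(W^2\bar L).$$

Together these give $\|\hat f_k-\tilde f_k\|_{\mathcal Z^j}^2\le R$. The claim follows from the definition of $\omega^j$. ∎

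**Lemma D.2 (Sum of widths).** Let $\alpha=\varepsilon/(16H)$. With probability at least $1-\delta/2$,

$$\sum_{j=1}^N\mathbb E_{d^{\pi^j}}\omega^j\le2N\alpha+4Wd+4\sqrt{dRN}+4W\bar L.$$

*Proof.* We use the counting argument of Russo and Van Roy (2013). For the analysis, draw also $z_{N+1}\sim d^{\pi^N}$.

Fix $x\ge\alpha$. Process in order the points $z_{j+1}$ with $\omega^j(z_{j+1})>x$. Put each into the first of a list of initially empty sequences of which it is $x$-independent. Each sequence receives at most $d$ points.

A pair witnessing $\omega^j(z_{j+1})>x$ has squared distance greater than $x^2$ on every skipped sequence, and at most $R$ on their union. So at most $R/x^2+1$ sequences are used. Integrating over $x$ gives

$$\sum_j\omega^j(z_{j+1})\le N\alpha+\int_\alpha^{2W}\min\{N,\ d(R/x^2+1)\}\,dx\le N\alpha+2Wd+2\sqrt{dRN}.$$

The second bound of (14), with $B=2W$, completes the proof. ∎

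### D.3 Proof of Theorem 4.5

Assume the events of Lemmas D.1 and D.2, and assume that all problems solved are regular. Fix an epoch $j$ and write $b=b^j$ and $\omega=\omega^j$. Let $V_k=V_b^{\pi_k}$, $Q_k=Q_b^{\pi_k}$ and $e_k=Q_k-b-\tilde f_k$.

Run $\widetilde\pi$ from $s_0$, and let $t^*\le\infty$ be the first time its state is not known. At such a state $V_k\ge H\ge V^{\widetilde\pi}$. Telescoping $V_k$ along the trajectory up to time $t^*$ therefore gives

$$V^{\widetilde\pi}(s_0)-V_k(s_0)\le\mathbb E^{\widetilde\pi}\sum_{t<t^*}\gamma^t\big[Q_k(s_t,\widetilde\pi)-b(s_t,\widetilde\pi)-Q_k(s_t,\pi_k)\big].\tag{15}$$

At a known state $b=2\omega$. By Lemma D.1,

$$Q_k-\widehat Q_k-e_k=\tilde f_k-\hat f_k+\omega\in[0,b].$$

The bracket in (15) is thus at most

$$\big[\widehat Q_k(s_t,\widetilde\pi)-\widehat Q_k(s_t,\pi_k)\big]+\big[e_k(s_t,\widetilde\pi)-e_k(s_t,\pi_k)\big].$$

We have $\widehat Q_k\in[-W,3W]$. With our step size, exponential weights has regret at most $4W\sqrt{K\log|\mathcal A|/2}$ on any sequence of payoffs in this range (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). At each known state, the average of the first term over $k$ is therefore at most $3W\sqrt{\log|\mathcal A|/K}$.

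By the Cauchy–Schwarz inequality, the second term is at most $(2\sum_ae_k(s_t,a)^2)^{1/2}$. By (3), the mean of this quantity under $d^{\widetilde\pi}$ is at most $\sqrt{2|\mathcal A|\epsilon_{\rm bias}}$.

Finally, $V_k(s_0)\le V^{\pi_k}(s_0)+2H\,\mathbb E_{d^{\pi_k}}\omega$. The time $t^*$ does not depend on $k$, so averaging (15) over $k$ yields

$$V^{\widetilde\pi}(s_0)-V^{\pi^j}(s_0)\le3HW\sqrt{\frac{\log|\mathcal A|}K}+H\sqrt{2|\mathcal A|\epsilon_{\rm bias}}+2H\,\mathbb E_{d^{\pi^j}}\omega^j.$$

By Lemma D.2, the average over $j$ of the last term is at most

$$\frac\varepsilon4+16H\sqrt{d\epsilon_0}+8HW\sqrt{\frac{c_2d\bar L}N}+\frac{8HW(d+\bar L)}N.$$

For large $c_1$, the terms that involve neither $\epsilon_{\rm bias}$ nor $\epsilon_0$ sum to at most $\varepsilon$. ∎

## Appendix E: Analysis of Uniformly Accurate Critics

We prove Theorem 4.8 on the binary tree used by Du et al. (2020). The states are the binary strings of length less than $\ell$, together with an absorbing state. The start state is the empty string. Action $a$ moves from $s$ to $sa$, or to the absorbing state if $sa$ has length $\ell$.

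The MDP indexed by $x\in\{0,1\}^\ell$ pays $1$ when $sa=x$, and $0$ otherwise. For every policy, $Q^\pi$ vanishes outside the $\ell$ state-action pairs on the path to $x$. Along that path it is nondecreasing and lies in $[0,1]$.

**The class.** Put $J=\lfloor\sqrt{d/(12c_0)}\rfloor$ and $\zeta=1/(2J)$. For small $c$ we have $J\ge1$ and $\zeta\le1/(c\sqrt d)$.

An index $\theta$ consists of a string $x$ and a nondecreasing sequence of $\ell$ values from $\{\zeta,3\zeta,\dots,(2J-1)\zeta\}$. There are at most $2^{2\ell+J}$ indices. The function $g_\theta$ takes the given values along the path to $x$, and independent uniform values in $\{-\zeta,\zeta\}$ at all other pairs.

Apply Lemma B.1 with singleton groups, $B=1$, $k=\ell$ and $|Z|=2^{\ell+1}$. We may take $D=d$, because $c_0(4J^2+J+1+4\ell)\le d$. Hence some realization of $\mathcal F=\{g_\theta\}$ has eluder dimension at most $d$ at every scale. Also $\log|\mathcal F|\le2\ell+J\le d$.

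**Accuracy of least squares.** Every member of $\mathcal F$ takes values among the odd multiples of $\zeta$. Given the MDP and $\pi$, round the values of $Q^\pi$ on the path to the nearest element of $\{\zeta,\dots,(2J-1)\zeta\}$, breaking ties downward. The result is nondecreasing, so it defines an index $\theta$.

At every state-action pair, $g_\theta$ is an odd multiple of $\zeta$ nearest to $Q^\pi$. It thus minimizes the loss over $\mathcal F$ at every point simultaneously. If $\rho$ has full support, every minimizer of $\|f-Q^\pi\|_\rho$ must do the same. Every minimizer is therefore within $\zeta$ of $Q^\pi$ everywhere.

**Hardness.** Fix the learner's seed and run it with all rewards set to zero. In $n$ steps it tries at most $n$ strings of length $\ell$. Its returned policy reaches at most one string with probability greater than $1/2$.

For every other $x$, the run on the MDP indexed by $x$ is identical, and the suboptimality is at least $\gamma^{\ell-1}/2\ge1/4$. Since $n+1\le2^{\ell-2}$, these strings make up at least three quarters of $\{0,1\}^\ell$. Averaging over the seed gives one $x$ for which the suboptimality is at least $1/4$ with probability at least $3/4$. ∎
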